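\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\Nd}{N_{\rm det}}
\newcommand{\Nr}{N_{\rm rand}}

\title{Lower Bounds for Zeroth-Order Optimization with Inexact Values:\\
The Full Price of Determinism under Low Curvature Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

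\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an $L$-smooth function on $\R^d$ with initial gap $\Delta$, whose
Hessian lies below one matrix of trace $LE$, and put $T=L\Delta/\eps^2$. Peng,
Tang, and Jia showed that, in high dimension, an $\eps$-stationary point costs
$\Theta(ET)$ exact function values with randomness and
$\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ without it. Does the deterministic
rate survive small errors in the values? We prove that it does not. Suppose
each value may be wrong by $\nu\eps^2/L$, where $\nu>0$ is as small as we like.
Once $d$ exceeds a fixed polynomial in $ET/\nu$, every deterministic method
needs $\Omega(dET/\log^3(ET/\nu))$ calls. For $\nu$ up to order $1/E$, plain
direct search attains $O(dET)$, and its randomized version still attains
$O(ET)$. The price of determinism thus rises from $d/(E+\sqrt{ET})$ to the full
dimension $d$, up to logarithms. To keep the exact-value rate, a deterministic
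method needs an accuracy that improves polynomially with $d$. The proof hides a
large gradient behind a shallow concave cone, and plants a new cone wherever
the algorithm concentrates its queries.
\end{abstract}

\section{Introduction}

A zeroth-order method sees its objective only through function values. For an
$L$-smooth function on $\R^d$ with initial gap $\Delta$, reaching gradient norm
$\eps$ takes on the order of $dT$ values in high dimension, where
$T=L\Delta/\eps^2$ \cite{NS17,XY26}. Such methods nevertheless fine-tune very
large models. The usual explanation is that the Hessian lies below a matrix of
trace $LE$, with $E$ much smaller than $d$ \cite{Mal23,Yue23}.

Peng, Tang, and Jia \cite{PTJ26} determined what this condition is worth when
values are exact and $ET\le d$. Randomized methods need $\Theta(ET)$ calls.
Deterministic methods need $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$, and the
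upper bound comes from a subspace search that reuses the directions it has
found. So deterministic methods keep the factor $d$, but a low trace improves
their dependence on the accuracy from $\eps^{-2}$ to $\eps^{-1}$.

The two kinds of methods ask for very different precision. A random step
changes $f$ by about $\eps^2/(LE)$, whatever the dimension. The finite
differences inside subspace search must resolve changes of about
$\eps^2/(Ld)$. Since computed losses are inexact, one would like a
deterministic method with the same rate and a precision requirement that
depends only on $E$ and $T$. We show that no polynomial requirement of this
kind is enough, and we determine the resulting cost.

Let every reply have error at most $\nu\eps^2/L$. Suppose that
$0<\nu\le1/(1024E)$, that $T$ exceeds a constant, and that $d$ exceeds a fixed
polynomial in $ET/\nu$. Theorems~\ref{thm:lower} and~\ref{thm:upper}, together
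with the randomized lower bound of \cite{PTJ26}, give
\[
\boxed{\quad
\Omega\Bigl(\frac{dET}{\log^3(ET/\nu)}\Bigr)\le \Nd\le O(dET),
\qquad \Nr=\Theta(ET).\quad}
\]
The lower bound covers, for instance, $\nu=(ET)^{-100}$. For constant $E$, it
brings back the rate $\eps^{-2}$. For large $E$, it exceeds $dT$, which is the
exact-value cost with no trace condition at all. Table~\ref{tab} summarizes the
comparison.

\begin{table}[t]
\centering\small
\caption{Calls needed for an $\eps$-stationary point when $ET\le d$ and replies
have error $\nu\eps^2/L$. The last row assumes \eqref{eq:dim} and
$\nu\le1/(1024E)$. The bold entry is our main result.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Error level & Deterministic & Randomized & Source\\
\midrule
$\nu=0$ & $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ & $\Theta(ET)$ & \cite{PTJ26}\\
$\nu\le1/(512d)$ & $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ & $\Theta(ET)$ & Proposition~\ref{prop:fine}\\
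$\nu\ge\mathrm{poly}(ET,\log d)\,d^{-1/5}$ & $\boldsymbol{\widetilde\Theta(dET)}$ & $\Theta(ET)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

How can such small errors cost so much? The chain of \cite{PTJ26} charges $d$
calls for each hidden direction, and the trace pays for only $\sqrt{ET}$
directions. Our oracle never reveals a direction with a large slope. The errors
make very short probes useless. Longer probes can be disguised by negative
curvature, which the trace condition leaves free. Each disguise survives until
the algorithm has spent order $d$ calls near a new point, and it consumes only
about $\eps^2/(LE)$ of the initial gap. The gap therefore pays for about $ET$
disguises.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A nearly tight deterministic lower bound.} We prove the bound
$\widetilde\Omega(dET)$ for all deterministic algorithms, with unrestricted
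queries and outputs. The hard functions obey the matrix bound on all of $\R^d$,
and the logarithmic loss does not involve $d$ (Theorem~\ref{thm:lower}).
\item \textbf{The price of determinism is the dimension.} One direct search
method is nearly optimal in both models. It polls $O(d)$ fixed directions in
the deterministic case and samples one of them in the randomized case
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:price}).
\item \textbf{The precision that subspace search needs.} Errors of order $1/d$
preserve the exact-value rate. When $ET$ is a small power of $d$, errors of
order $d^{-1/10}$ destroy it for every algorithm (Corollary~\ref{cor:two}).
\end{itemize}

\section{Setting}

\paragraph{Function classes.}
We use the classes of \cite{PTJ26}. Let $1\le E\le d$ and
$T=L\Delta/\eps^2\ge1$. All functions $f:\R^d\to\R$ below have an
$L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. Such a function lies
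in $\cF$ if there is a matrix $H$ with
\begin{equation}\label{eq:class}
0\preceq H\preceq LI,\qquad \tr H\le LE,\qquad \nabla^2f(x)\preceq H
\quad\text{for almost every }x.
\end{equation}
It lies in the larger class $\cB$ if the last inequality is required only on
$\{f<f(0)\}$. The algorithm is not given $H$, and must output $\widehat x$ with
$\norm{\nabla f(\widehat x)}\le\eps$. We prove lower bounds on $\cF$ and upper
bounds on $\cB$, so every result holds on both classes.

\paragraph{Oracles and costs.}
An instance at error level $\nu\ge0$ is a function $f$ in the class together
with a fixed function $\widetilde f$ such that
\[
|\widetilde f(x)-f(x)|\le\delta:=\nu\eps^2/L\qquad\text{for all }x.
\]
A call at $x$ returns $\widetilde f(x)$. Algorithms know
$d,L,\Delta,\eps,E,\nu$ and have unlimited memory and computation. We write
$\Nd(\nu)$ for the least number of calls with which a deterministic algorithm
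solves every instance. We define $\Nr(\nu)$ in the same way for randomized
algorithms, with success probability $2/3$ on each instance. Both quantities
are nondecreasing in $\nu$.

Throughout, $c$ and $C$ denote positive absolute constants that may change
between occurrences, and $P_V$ is the orthogonal projection onto a subspace
$V$.

\section{Main Results}\label{sec:results}

\paragraph{1. Deterministic complexity.}
\begin{theorem}[Deterministic lower bound]\label{thm:lower}
Let $T\ge C$ and $0<\nu\le1$. If
\begin{equation}\label{eq:dim}
d\ge C\,E^3T^7\nu^{-5}\log^2(ed),
\end{equation}
then
\[
\Nd(\nu)\ge\frac{c\,dET}{\log^3(ET/\nu)}.
\]
\end{theorem}
After adding a constant, the hard functions take values in $[\Delta,2\Delta]$.
The theorem therefore also holds for replies with \emph{relative} error
$\nu/T$.

\paragraph{2. The price of determinism.}
\begin{theorem}[Direct search]\label{thm:upper}
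If $\nu\le1/(1024E)$, then $\Nd(\nu)\le C\,dET$ and $\Nr(\nu)\le C\,ET$.
\end{theorem}

\begin{corollary}[The full price]\label{cor:price}
Under the hypotheses of both theorems,
\[
\frac{c\,d}{\log^3(ET/\nu)}\le\frac{\Nd(\nu)}{\Nr(\nu)}\le C\,d.
\]
\end{corollary}
In this range, no interpolation model or learned subspace beats exhaustive
polling by more than a polylogarithmic factor in the worst case.

\paragraph{3. How accurate must the values be?}
\begin{proposition}[Very accurate values]\label{prop:fine}
If $ET\le d$ and $\nu\le1/(512d)$, then
$\Nd(\nu)\le C\,d\min\{T,\sqrt{ET}\}$.
\end{proposition}

\begin{corollary}[Two regimes]\label{cor:two}
Let $T\ge C$ and $ET\le d^{1/15}$. Up to factors polylogarithmic in $d$,
\[
\Nd\bigl(1/(512d)\bigr)=\widetilde\Theta\bigl(d\min\{T,\sqrt{ET}\}\bigr),
\qquad
\Nd\bigl(d^{-1/10}\bigr)=\widetilde\Theta(dET).
\]
At both error levels, $\Nr=\Theta(ET)$.
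\end{corollary}

\section{Proof Mechanisms}

In this section we take $L=\eps=1$ and ignore logarithms.

\subsection{A shallow cone hides a large gradient}
Let $u$ be a unit vector whose coordinates are at most
$\alpha\approx d^{-1/2}$ in magnitude, and let $e_1,\dots,e_d$ be the standard
basis. The concave function
\[
y\mapsto-\max_{i,\pm}\ \ip{u-u_ie_i\pm\alpha e_i}{y}
\]
equals $-\alpha\norm y$ on every coordinate axis, so probes along the axes say
nothing about $u$. Yet all its slopes lie within $2\alpha$ of $-u$. Because the
slopes are so close together, making the function $1$-smooth changes its values
by only $O(\alpha^2)$, and the errors absorb this change.

Lemma~\ref{lem:cone} extends the example to any set of up to about $dET$
queries, provided that no single direction carries more than about $\nu d$ of
them. Each query receives its own slope, a small perturbation of $u$ that is
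almost orthogonal to the nearby queries. The main difficulty is the trace. A
function that is bounded below needs positive curvature along all of its
gradients, so the perturbations must fit in one ellipsoid of small trace. We
achieve this by sharing the perturbations across random overlapping clusters of
queries.

\subsection{Planting new cones}
The cone must level off. With curvature $\mu=E/d$ in every direction, it does
so after a drop of $\alpha^2/(2\mu)\approx1/E$. The algorithm can then move to
the flat region and try to certify a point there. We let it make $d/8$ calls.
We then keep the function on a subspace containing the relevant queries, and
put a new cone in the orthogonal complement. The curvatures of the two parts
lie in orthogonal subspaces and do not add up. Each round lowers the infimum by
about $1/E$, so about $ET$ rounds fit into the gap.

\subsection{Keeping all cones consistent}
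The algorithm makes far more than $d$ calls and may revisit old regions, so no
single subspace protects every past reply. We collect the few directions along
which many queries gather. Large curvature along these directions is
affordable, and we use it to separate regions by smooth weights. A newly
separated region contains few past queries, and only these need protection. At
the end, every possible output is close to the tips of the cones that are
active around it.

\section{Related Work}

\paragraph{Low curvature trace.}
The closest work is \cite{PTJ26}, from which we take the problem and the
function classes. Its lower bound also applies to inexact values and is, to our
knowledge, the best earlier one in our range. Theorem~\ref{thm:lower} improves
it there by a factor $E+\sqrt{ET}$, up to logarithms.
Proposition~\ref{prop:fine} only checks that its subspace search, which builds
on \cite{Cos22}, is stable. Akiyama \cite{Aki26} analyzes the randomized
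two-point method under a pointwise trace-norm bound with mean-zero noise. The
errors considered here are fixed and supply no random bits.

\paragraph{Bounded errors and direct search.}
The accuracy of finite differences under bounded errors is analyzed in
\cite{Ber22}. Lower bounds for convex or highly smooth objectives identify
error levels at which efficient optimization becomes impossible
\cite{SV15,RL16,Pas23,Log26}. Our errors are much smaller than that: direct
search tolerates them, and they leave the randomized complexity unchanged. The
method of Theorem~\ref{thm:upper} is standard. Without a trace condition,
deterministic polling has a bound of order $d^2\eps^{-2}$ \cite{Vic13}, and
random polling one of order $d\eps^{-2}$ \cite{Gra15,BGR20}. The order $d^2$ is
optimal among bounds derived from positive spanning sets \cite{DVZ16}. In our
setting the extra factor $d$ is necessary for all deterministic algorithms.

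\paragraph{The price of determinism and the tools we use.}
For nonsmooth stationarity, separations between deterministic and randomized
methods appear in \cite{Jor23,Kor26,DY26}. Our adversary is a resisting oracle
in the sense of \cite{NY83}, and we smooth by the sup-convolution of
\cite{LL86}. The random clusters are Gaussian caps, as in locality-sensitive
filtering \cite{BDGL16}. Weighting them by squared Lipschitz cutoffs is
borrowed from the IMS localization formula \cite{Sim83}.

\section{Discussion and Open Problems}

\paragraph{Conclusion.}
The deterministic rate $d\sqrt{ET}$ depends on values whose accuracy grows with
the ambient dimension. Without such values, the deterministic cost is $d$ times
the randomized cost, up to logarithms.

\paragraph{Limitations and open problems.}
The exponents in \eqref{eq:dim} are not optimized, and we do not know the
complexity for $\nu$ between about $d^{-1}$ and $d^{-1/5}$. It is also open
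whether the factor $\log^3(ET/\nu)$ can be removed. The errors are worst-case,
so the theorem does not cover an oracle that promises a particular rounding
rule. Finally, the construction relies on negative curvature. It says nothing
about convex functions or two-sided trace bounds.

\appendix

\section{Main Theorem and Proof Overview}

We prove the lower bound in normalized units, where $B$ plays the role of the
gap and $\eta$ that of the error. Put
\begin{equation}\label{eq:par}
\mu=\frac Ed,\quad s=\sqrt{12\log\frac{30EB}{\eta}},\quad
\alpha=\frac{25s^3}{\sqrt d},\quad \rho=\frac\eta\alpha,\quad
n=\Bigl\lfloor\frac{\mu B}{\alpha^2}\Bigr\rfloor,\quad
m=\Bigl\lfloor\frac d8\Bigr\rfloor.
\end{equation}
The oracle will play $n=\lfloor EB/(625s^6)\rfloor$ rounds of $m$ calls.

\begin{theorem}[Two functions behind one transcript]\label{thm:norm}
There are absolute constants $C_0,C_1\ge1$ and $\eta_0\in(0,1/100]$ with the
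following property. Let $E,B\ge1$ and $0<\eta\le\eta_0$, and suppose that
$n\ge1$ and
\begin{equation}\label{eq:dimn}
d\ge C_1E^3B^7\eta^{-5}\log^2(ed).
\end{equation}
Consider a deterministic algorithm that makes fewer than $nm$ calls on every
sequence of replies. There are replies, leading to an output $\widehat x$, and
functions $F^0,F^1\in C^{1,1}(\R^d)$ such that:
\begin{enumerate}
\item[(a)] every reply is within $C_0\eta$ of the values of both functions at
its query;
\item[(b)] $|F^i|\le C_0B$ and $-C_0I\preceq\nabla^2F^i\preceq H$ almost
everywhere, for a matrix with $0\preceq H\preceq C_0I$ and $\tr H\le C_0E$;
\item[(c)] $\norm{\nabla F^1(\widehat x)-\nabla F^0(\widehat x)}\ge1/20$.
\end{enumerate}
\end{theorem}

\paragraph{Roadmap.}
Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:cone} treats
one cone, Appendix~\ref{app:oracle} defines the replies, and
Appendix~\ref{app:glue} builds $F^0$ and $F^1$. These last three appendices
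assume the hypotheses of Theorem~\ref{thm:norm}, and their constants $C$ do not
depend on $C_1$ or $\eta_0$. For $C_1$ large, the hypotheses imply
\begin{equation}\label{eq:small}
n\le EB,\qquad n\alpha^2\le\mu B\le\eta,\qquad
nd\,e^{-\eta d/2}\le\tfrac1{100},\qquad 3n^2B\le\eta d^2.
\end{equation}

\paragraph{Results that we cite.}
From \cite{PTJ26} we use three facts.
\begin{enumerate}
\item[(P1)] If $f\in\cB$ has matrix $H$ and $f(x)\le f(0)$, then for every $v$,
\[
\min\{f(x+v),f(0)\}\le f(x)+\ip{\nabla f(x)}v+\tfrac12v^\top Hv .
\]
\item[(P2)] On $\cF$, we have $\Nd(0)\ge d$.
\item[(P3)] On $\cF$, if $ET\le d$, then $\Nr(0)\ge cET$ and
$\Nd(0)\ge cd\min\{T,\sqrt{ET/\log(e+T)}\}$.
\end{enumerate}
We also use three facts about a standard Gaussian vector $G$.
\begin{enumerate}
\item[(G1)] $\Prob(|\ip G{v_i}|\le t_i\text{ for all }i)\ge\prod_i\Prob(|\ip G{v_i}|\le t_i)$
\cite{Sid67}.
\item[(G2)] $\E\dist(G,K)^2\le2\log(1/\Prob(G\in K))$ for closed $K$. This is
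the transportation inequality of \cite{Tal96}, applied to the law of $G$
conditioned on $K$.
\item[(G3)] $\Prob(\Lambda(G)>\E\Lambda(G)+t)\le e^{-t^2/2}$ for $1$-Lipschitz
$\Lambda$ and $t>0$ (Gaussian concentration).
\end{enumerate}

\subsection{From Theorem~\ref{thm:norm} to Section~\ref{sec:results}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0=(41C_0)^2$, $B=T/(2K_0)$, and $\eta=\eta_0\nu/K_0$. If the constant in
Theorem~\ref{thm:lower} is large, then $B\ge1$ and \eqref{eq:dimn} holds.
Moreover, $s^2\le C\log(ET/\nu)$. If $n=0$, the claim follows from (P2).
Otherwise $nm\ge c\,dET/s^6$, so it suffices to show $\Nd(\nu)\ge nm$.

Put $\sigma=41C_0\eps/L$ and consider the scaling
$f(x)=41\eps\sigma F(x/\sigma)$. It multiplies values by $K_0\eps^2/(C_0L)$,
gradients by $41\eps$, and Hessians by $L/C_0$.

Suppose an algorithm solves every instance with fewer than $nm$ calls. We may
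assume that it never repeats a query, and we force it to stop within this
budget on all replies. Apply Theorem~\ref{thm:norm} to it in the scaled
coordinates. By (b), the scaled functions $f^0,f^1$ lie in $\cF$. Define
$\widetilde f^i$ to equal the scaled replies at the queries and $f^i$
elsewhere. By (a), this gives two valid instances, and the algorithm has the
same output on both. By (c), the two gradients there differ by more than
$2\eps$. One of them has norm above $\eps$, a contradiction.
\end{proof}

Corollary~\ref{cor:price} follows from the two theorems and (P3).
Corollary~\ref{cor:two} also uses Proposition~\ref{prop:fine}. Its hypotheses
force $d$ to be large, and for $\nu=d^{-1/10}$ they give
$E^3T^7\nu^{-5}\le d^{29/30}$ and $\nu\le1/(1024E)$.

\section{Upper Bounds}\label{app:upper}

\subsection{Direct search}

\begin{lemma}[A poll set]\label{lem:poll}
There are $k\le Cd$ vectors $a_1,\dots,a_k$ with the following property. For
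every $g\in\R^d$ and every $H\succeq0$ with $\tr H\le LE$, at least $k/8$ of
them satisfy $\ip g{a_i}\ge\norm g/2$ and $a_i^\top Ha_i\le16LE$.
\end{lemma}
\begin{proof}
Draw $k$ independent standard Gaussian vectors, where $k$ is a large multiple
of $d$. Two standard estimates apply \cite{Ver18}. The expected maximal
deviation of their empirical measure over all halfspaces is at most
$C\sqrt{d/k}$, and so is the expected operator norm error of their empirical
covariance. Since $\Prob(N(0,1)\ge1/2)>0.3$, some draw has
$\sum_ia_ia_i^\top\preceq2kI$ and, for every $g$, at least $k/4$ indices with
$\ip g{a_i}\ge\norm g/2$. As $\sum_ia_i^\top Ha_i\le2kLE$, at most $k/8$ indices
violate the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=\eps/(32LE)$ and $\beta=\eps^2/(128LE)$, so that
$\delta\le\beta/8$. Start at $x=0$. A trial of $a_i$ moves to $x-\gamma a_i$ if
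$\widetilde f(x-\gamma a_i)\le\widetilde f(x)-\beta/2$. Each move lowers $f$ by
at least $\beta/4$, so there are at most $512ET$ moves.

Suppose $\norm{\nabla f(x)}>\eps$. By (P1), each direction supplied by
Lemma~\ref{lem:poll} lowers $f$ by at least
$\gamma\eps/2-8LE\gamma^2=\beta$, so its trial succeeds.

The deterministic method tries all $k$ directions at each iterate and stops
when none succeeds. It is correct and makes $O(dET)$ calls. The randomized
method makes $\lceil12288ET\rceil$ trials of uniformly chosen directions and
outputs the base point of a uniformly chosen trial. A trial at a nonstationary
point succeeds with probability at least $1/8$. The expected number of such
trials is therefore at most $4096ET$, and the failure probability is at most
$1/3$.
\end{proof}

\subsection{Subspace search with very accurate values}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
We follow the method of \cite{PTJ26}. A central difference of radius
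$b=\eps/(16L\sqrt d)$ has error at most $Lb/2+\delta/b\le\eps/(16\sqrt d)$. So
$2\dim V$ calls give $z\in V$ with $\norm{z-P_V\nabla f(x)}\le\eps/16$. If
$\norm z>\eps/4$, the step to $x-z/L$ lowers $f$ by at least
\[
\frac{\norm{P_V\nabla f(x)}^2-\norm{z-P_V\nabla f(x)}^2}{2L}\ge\frac{\eps^2}{64L}.
\]
There are at most $64T$ such steps. Taking $V=\R^d$ proves the bound $O(dT)$.

Now start with $V=\{0\}$. Take these steps until $\norm z\le\eps/4$, then
compute a full estimate $z'$, and stop if $\norm{z'}\le15\eps/16$. Otherwise
$\norm{P_Vz'}\le6\eps/16$ gives $\norm{P_{V^\perp}z'}\ge13\eps/16$. The unit
vector $v$ along $P_{V^\perp}z'$ therefore has
$\ip{\nabla f(x)}v\ge3\eps/4$.

Test $\widetilde f(x-tv)\le\widetilde f(x)-\eps t/4$ for $t=2^j\eps/(2L)$,
$j=0,1,\dots$, until the first failure. Move to the last accepted point, add
$v$ to $V$, and repeat. Since $2\delta\le\eps t/128$, an accepted step lowers
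$f$ by at least $\eps t/5$, so there are $O(\log(2T))$ tests. By (P1), every
tested $t\le\eps/(2v^\top Hv)$ is accepted, including the first. The move thus
gains at least $\eps^2/(20v^\top Hv)$.

The added vectors are orthonormal. By Cauchy--Schwarz, $r$ additions gain at
least $r^2\eps^2/(20LE)$, so $r\le\sqrt{20ET}$. The total cost is
$O((r+1)(d+T))=O(d\sqrt{ET})$.
\end{proof}

\section{Hiding a Gradient behind a Cone}\label{app:cone}

Define the profile
\[
\omega(r)=\begin{cases}\alpha r-\mu r^2/2,&0\le r\le\alpha/\mu,\\
\alpha^2/(2\mu),&r\ge\alpha/\mu.\end{cases}
\]
Then $0\le\omega\le B/(2n)$. The function
$\Omega(y)=\alpha\norm y-\omega(\norm y)$ is a Huber function. It satisfies
$\norm{\nabla\Omega}\le\alpha$ and $0\preceq\nabla^2\Omega\preceq\mu I$.

\begin{lemma}[Cone lemma]\label{lem:cone}
Let $Y\subseteq\R^d$ be a subspace of dimension at least $d/2$, and let $(y_i)$
be a list of fewer than $nd$ points of $Y$. Suppose that
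\begin{equation}\label{eq:light}
\#\{i:\ip e{y_i}\ge\rho/2\}\le\eta d\qquad\text{for every unit }e\in Y.
\end{equation}
Let $u\sim N(0,P_Y/d)$. With probability at least $0.97$, there are
$h\in C^{1,1}(Y)$ and a matrix $H_h$ with $0\preceq H_h\preceq CI$ and
$\tr H_h\le CE$ such that $|h|\le5B$, $-10I\preceq\nabla^2h\preceq H_h$ almost
everywhere, and
\[
|h(y_i)+\omega(\norm{y_i})|\le21\eta,\qquad
\norm{\nabla h(y_i)+u}\le7\sqrt\eta\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Call $i$ \emph{long} if $\norm{y_i}\ge\rho$, and in that case put
$e_i=y_i/\norm{y_i}$. If no index is long, append one point of norm $\rho$. The
list now has at most $nd$ points. By \eqref{eq:light}, for each long $j$ at most
$\eta d$ long indices $i$ have $\ip{e_i}{e_j}>1/2$.

\emph{Step 1: random clusters.}
Let $\xi$ be a standard Gaussian vector in $Y$, independent of $u$. Set
\[
I(\xi)=\{i\text{ long}:\ip\xi{e_i}>s\},\qquad
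\phi(t)=\min\{1,s(t-s)_+\},\qquad \phi_j=\phi(\ip\xi{e_j}).
\]
Let $p=\Prob(N(0,1)>s)$ and $q=\E\phi_j^2$. For $t>0$, the Gaussian tail at $t$
divided by the density at $t$ lies between $t/(1+t^2)$ and $1/t$. Since
$s\ge2$, this gives
\[
p\ge\frac{e^{-s^2/2}}{4s},\qquad q\ge\Prob(N(0,1)>s+1/s)\ge\frac p5.
\]
For long $j$, let $\Prob_j$ and $\E_j$ refer to the law of $\xi$ reweighted by
$\phi_j^2/q$.

Join $e_j$ to $e_i$ by a unit speed geodesic $e(t)$ of length $\ell\le\pi$ on
the sphere. The variables $\ip\xi{e(t)}$ and $\ip\xi{e'(t)}$ are independent
standard Gaussians. Hence the derivative of $\phi(\ip\xi{e(t)})$ has $L^2$ norm
at most $s\sqrt p$, and $\E(\phi_i-\phi_j)^2\le s^2p\ell^2$. Now $\phi_i=0$ when
$i\notin I(\xi)$, and $\ell^2\le5(1-\cos\ell)$. Therefore, for long $i$ and $j$,
\begin{equation}\label{eq:miss}
\Prob_j(i\notin I(\xi))\le\frac{\E(\phi_i-\phi_j)^2}q
\le25s^2\bigl(1-\ip{e_i}{e_j}\bigr).
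\end{equation}
If $\ip{e_i}{e_j}\le1/2$, then $\norm{e_i+e_j}^2\le3$, and so
\[
\Prob_j(i\in I(\xi))\le\frac{\Prob(\ip\xi{e_i+e_j}>2s)}q
\le20se^{-s^2/6}\le30e^{-s^2/12}\le\frac\eta n.
\]
We conclude that
\begin{equation}\label{eq:size}
\E_j|I(\xi)|\le2\eta d,\qquad \E|I(\xi)|\le ndp\le\eta d.
\end{equation}

\emph{Step 2: one correction for each cluster.}
Consider the closed convex set
\[
K(\xi)=\bigl\{v\in Y:\ \ip v{y_i}=0\text{ for }i\in I(\xi),\quad
|\ip v{y_i}|\le s\norm{y_i}/\sqrt d\text{ for all }i\bigr\}.
\]
It takes finitely many values. Let $u_\xi$ be the point of $K(\xi)$ nearest to
$u$, and put $z_\xi=u-u_\xi$.

Fix $\xi$, and let $Y'\subseteq Y$ be the subspace cut out by the equality
constraints. The component of $u$ orthogonal to $Y'$ has expected squared norm
at most $|I(\xi)|/d$. By (G1), its component in $Y'$ lies in $K(\xi)$ with
probability at least $(1-2p)^{nd}\ge e^{-4ndp}$. Applying (G2) in $Y'$ gives
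\begin{equation}\label{eq:corr}
\E_u\norm{z_\xi}^2\le|I(\xi)|/d+8np.
\end{equation}

For long $j$, define $z_j=\E_jz_\xi$, and let
$M=q^{-1}\E_\xi[z_\xi z_\xi^\top]$. Jensen's inequality and $\phi_j\le1$ give
$z_jz_j^\top\preceq M$ for every $j$. We claim that with probability at least
$0.97$ over $u$,
\begin{equation}\label{eq:good}
\norm u\le2,\qquad \tr M\le4500n,\qquad \max_j\norm{z_j}\le5\sqrt\eta.
\end{equation}
The first bound fails with probability at most $e^{-d/2}\le1/100$, by (G3). For
the second, \eqref{eq:size} and \eqref{eq:corr} give
$\E_u\tr M\le9np/q\le45n$, and we apply Markov's inequality. For the third,
note that $\norm{z_j}\le\E_j\dist(u,K(\xi))$. The right side is $1$-Lipschitz in
$u$, and its mean is at most $\sqrt{10\eta}$ by \eqref{eq:size} and
\eqref{eq:corr}. By (G3), it exceeds $5\sqrt\eta$ with probability at most
$e^{-\eta d/2}$. A union bound and \eqref{eq:small} prove the claim. Fix $u$
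satisfying \eqref{eq:good}.

\emph{Step 3: slopes.}
For long $j$, put $g_j=u-z_j+\alpha e_j=\E_ju_\xi+\alpha e_j$. Since
$\alpha\le\sqrt\eta$, we have $\norm{g_j-u}\le6\sqrt\eta$. For long $i$, the
definition of $K(\xi)$ and \eqref{eq:miss} give
\[
|\ip{\E_ju_\xi}{e_i}|\le\frac s{\sqrt d}\,\Prob_j(i\notin I(\xi))
\le\alpha\bigl(1-\ip{e_i}{e_j}\bigr).
\]
Thus $\ip{g_j}{y_i}\le\alpha\norm{y_i}$, with equality for $j=i$. If $i$ is not
long, then $|\ip{g_j}{y_i}|\le2\alpha\norm{y_i}\le2\eta$. In both cases,
$\max_j\ip{g_j}{y_i}$ is within $3\eta$ of $\alpha\norm{y_i}$.

Let $\mathcal G$ be the convex hull of the $g_j$, and define
\[
\Psi(y)=\max_{g\in\mathcal G}\bigl\{\ip gy-\tfrac12\norm{g-u}^2\bigr\},
\qquad h_0=\Omega-\Psi.
\]
The function $\Psi$ is convex and lies within $18\eta$ of
$\max_j\ip{g_j}{y}$. Its gradient is the projection of $u+y$ onto
$\mathcal G$, which is $1$-Lipschitz in $y$. Therefore
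\[
|h_0(y_i)+\omega(\norm{y_i})|\le21\eta,\qquad
\norm{\nabla h_0+u}\le7\sqrt\eta,\qquad -I\preceq\nabla^2h_0\preceq\mu I.
\]

\emph{Step 4: making the function bounded.}
Choose a smooth $\psi:\R\to[-5B,5B]$ that is the identity on $[-3B,3B]$ and has
$0\le\psi'\le1$ and $|\psi''|\le1/B$. Set $h=\psi\circ h_0$. Since
$|h_0(y_i)|\le2B$, we have $h=h_0$ near every $y_i$. Almost everywhere,
\[
\nabla^2h=\psi'(h_0)\nabla^2h_0+\psi''(h_0)\nabla h_0\nabla h_0^\top.
\]
As $\norm{\nabla h_0}\le3$, this is at least $-10I$.

For the upper bound, write $\nabla h_0=-u+z+b$, where $z$ lies in the convex
hull of the $z_j$ and $\norm b\le2\alpha$. Then $zz^\top\preceq M$ and
$\norm z\le1$. Let $\overline M$ be $M$ with all eigenvalues above $1$ lowered
to $1$. Split a vector as $v=v_1+v_2$, with $v_1$ in the span of the affected
eigenvectors and $v_2$ orthogonal to it. Then
\[
\ip zv^2\le2\norm{v_1}^2+2v_2^\top Mv_2=2v^\top\overline Mv.
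\]
Using $\alpha^2\le\mu B$, we obtain
\[
\nabla^2h\preceq H_h:=13\mu I+(3uu^\top+6\overline M)/B.
\]
This matrix has norm at most $31$. Its trace is at most $CE$, by
\eqref{eq:good} and $n\le EB$.
\end{proof}

\section{The Resisting Oracle}\label{app:oracle}

Fix a smooth $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on
$[2,\infty)$. Let $C_\kappa\ge1$ bound the norms of the first two derivatives
of $x\mapsto\kappa(\norm x)$ in every dimension. We use four lengths:
\[
R=\sqrt{\frac{C_\kappa nB}\mu},\qquad \tau=\frac\rho{12\sqrt n},\qquad
w=\frac\tau{6\log d},\qquad w_*=\frac w{\sqrt n}.
\]
Since $\mu B/2\le n\alpha^2\le\mu B$, they satisfy
\begin{equation}\label{eq:len}
2w_*\le\tau\le\rho\le R,\qquad \tau^{-2}\le144\mu B/\eta^2.
\end{equation}

The queries are $x_1,x_2,\dots$, and round $t$ consists of those with
$(t-1)m<i\le tm$. When the algorithm stops, we fill the list up to length $nm$
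with copies of its output. In particular, $x_{nm}=\widehat x$. Points are
always counted with multiplicity.

At the end of round $t$, the oracle defines a subspace, a set of labels, and a
function for each sequence of labels. These objects depend only on
$x_1,\dots,x_{tm}$, and they determine the replies in the next round.

\subsection{Heavy directions}

A unit vector $e\perp S$ is \emph{heavy for $S$ at time $t$} if at least
$\eta d$ indices $i\le tm$ satisfy
\[
\ip e{x_i}\ge\tau/2\qquad\text{and}\qquad\dist(x_i,S+\R e)\le5R.
\]
Let $S_0=\{0\}$. To form $S_t$, start from $S_{t-1}$, or from
$S_{n-1}+\R\widehat x$ if $t=n$. Then adjoin heavy vectors one at a time until
none is left. Put $W_t=S_t\cap S_{t-1}^\perp$.

\begin{lemma}[Few heavy directions]\label{lem:heavy}
We have $\dim S_n\le d/4$, $B/w_*^2\le1$, and $B\dim S_n/w_*^2\le E$.
\end{lemma}
\begin{proof}
Each of the $nm$ numbers $\min\{\dist(x_i,S)^2,26R^2\}$ is nonincreasing as $S$
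grows. Adjoining a heavy vector lowers at least $\eta d$ of them by at least
$\tau^2/4$. With \eqref{eq:len} and $n\le EB$, this gives
\[
\dim S_n\le1+\frac{13nR^2}{\eta\tau^2}\le\frac{CE^2B^4}{\eta^3}.
\]
Also,
\[
\frac B{w_*^2}=\frac{36nB\log^2d}{\tau^2}\le\frac{CE^2B^3\log^2d}{\eta^2d}.
\]
All three claims follow from \eqref{eq:dimn}.
\end{proof}

\subsection{Labels}

The labels of round $t$ are $0,1,\dots,tm$. At a point $x$, label $0$ has weight
$d^{-3}$, and label $j\ge1$ has weight
\[
\exp\Bigl(-\sqrt{1+\norm{P_{W_t}(x-x_j)}^2/w^2}\Bigr).
\]
This weight is at most $d^{-3}$ if $\norm{P_{W_t}(x-x_j)}>\tau/2$, and at most
$d^{-6}$ if that distance exceeds $\tau$. Normalize the weights of each round
to sum to one. For a sequence $\lambda=(\lambda_1,\dots,\lambda_t)$ of labels,
let $\theta_\lambda(x)$ be the product of its normalized weights. Thus
$\theta_\lambda(x)$ is the probability of $\lambda$ when one label is drawn
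independently in each round.

Label $0$ of round $t$ is \emph{active}, and we put $Z_{t,0}=S_t$. A label
$j\ge1$ is active if $\norm{P_{W_t}x_j}\ge\tau$, and then
\[
Z_{t,j}=S_t+\operatorname{span}\bigl\{x_i:\ i\le tm,\ \dist(x_i,S_t)\le4R,\
\norm{P_{W_t}(x_i-x_j)}\le\tau/2\bigr\}.
\]

\begin{lemma}[Room for a new cone]\label{lem:room}
Every active label has $\dim Z_{t,j}\le d/2$.
\end{lemma}
\begin{proof}
For $j=0$, use Lemma~\ref{lem:heavy}. For $j\ge1$, let $e$ be the unit vector
along $P_{W_t}x_j$, so that $e\perp S_{t-1}$. Every $x_i$ in the displayed set
has $\ip e{x_i}\ge\tau/2$ and $\dist(x_i,S_{t-1}+\R e)\le4R+\tau/2\le5R$. Since
$e$ is not heavy for $S_{t-1}$ at time $t-1$, fewer than $\eta d$ of these
points come from earlier rounds. Hence $\dim Z_{t,j}\le d/4+\eta d+m\le d/2$.
\end{proof}

\subsection{Pieces and replies}

For the empty sequence, let $\Phi_\emptyset(x)=-\omega(\norm x)$ and
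$\theta_\emptyset=1$. Let $\lambda$ have length $t-1$, and let $j$ be a label of
round $t$. If $j$ is inactive, put $\Phi_{\lambda j}=\Phi_\lambda$. If $j$ is
active, write $Z=Z_{t,j}$ and $r(x)=\dist(x,S_t)/R$, and put
\begin{align}
\Gamma(x)&=\Phi_\lambda(P_Zx)-\omega(\norm{P_{Z^\perp}x}),\label{eq:new}\\
\Phi_{\lambda j}(x)&=\min\bigl\{\Phi_\lambda(x)+B\kappa(r(x)),\ \
\Gamma(x)+B\bigl(1-\kappa(r(x)/2)\bigr)\bigr\}.\nonumber
\end{align}
The oracle answers a query $x$ of round $t$ with
\begin{equation}\label{eq:reply}
\sum_{\lambda\text{ of length }t-1}\theta_\lambda(x)\Phi_\lambda(x).
\end{equation}

\begin{lemma}[Properties of the pieces]\label{lem:pieces}
Every $\Phi_\lambda$ takes values in $[-B,0]$, and
$\Phi_\lambda-\mu\norm\cdot^2$ is concave. For an active label $j$ of round $t$:
\begin{enumerate}
\item[(i)] $\Phi_{\lambda j}(x)=\Gamma(x)$ if $\dist(x,S_t)\le R$;
\item[(ii)] $\Phi_{\lambda j}(x)=\Phi_\lambda(x)$ if $\dist(x,S_t)\ge4R$ or
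$x\in Z_{t,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two cutoff terms are nonnegative, and at every point one of them vanishes.
By induction, a piece of length $t$ takes values in
$[-(t+1)B/(2n),0]\subseteq[-B,0]$, and so does $\Gamma$. If $r(x)\le1$, the first
entry of the minimum is nonnegative and the second equals $\Gamma(x)\le0$. This
proves (i), and the case $r(x)\ge4$ is symmetric. On $Z$ we have
$\Gamma=\Phi_\lambda$, which completes (ii).

Let $\mu_t=\mu(1+t/n)\le2\mu$. We show by induction that a piece of length $t$,
minus $\frac{\mu_t}2\norm\cdot^2$, is concave. The function
\[
-\omega(\norm y)-\tfrac\mu2\norm y^2=-\alpha\norm y+\Omega(y)-\tfrac\mu2\norm y^2
\]
is concave, which gives the case $t=0$. The two terms of \eqref{eq:new} depend
on orthogonal components of $x$, so $\Gamma$ keeps the constant $\mu_{t-1}$. A
cutoff term adds at most $C_\kappa B/R^2=\mu/n$, and a minimum of concave
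functions is concave.
\end{proof}

\begin{lemma}[Old replies stay valid]\label{lem:valid}
The reply at $x_i$ is within $\eta$ of
$\sum_\lambda\theta_\lambda(x_i)\Phi_\lambda(x_i)$, where the sum runs over the
sequences of length $n$.
\end{lemma}
\begin{proof}
Let $x_i$ belong to round $t$, and draw the labels at $x_i$. In each round
$t'\ge t$, label $i$ has weight $1/e$. So, except with probability at most
$3nd\cdot d^{-3}$, the drawn label $j$ is nonzero and satisfies
$\norm{P_{W_{t'}}(x_i-x_j)}\le\tau/2$. If such a label is active, then either
$x_i\in Z_{t',j}$ or $\dist(x_i,S_{t'})>4R$. By Lemma~\ref{lem:pieces}(ii), it
leaves the value at $x_i$ unchanged. That value therefore changes after round
$t-1$ with probability at most $3n^2/d^2$, and by at most $B$. Now use
\eqref{eq:reply} and \eqref{eq:small}.
\end{proof}

\section{Smoothing, Gluing, and the Lower Bound}\label{app:glue}

\begin{lemma}[Smoothing a piece]\label{lem:smooth}
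For a piece $\Phi$, let
$\Phi^\circ(x)=\max_z\{\Phi(z)-\frac12\norm{x-z}^2\}$. Then $\Phi^\circ$ is
$C^{1,1}$, takes values in $[-B,0]$, and satisfies
\[
|\Phi^\circ-\Phi|\le2\eta,\qquad\norm{\nabla\Phi^\circ}\le2\sqrt\eta,\qquad
-I\preceq\nabla^2\Phi^\circ\preceq4\mu I .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pieces}, at each $x$ there is a $g$ with
$\Phi(x+v)\le\Phi(x)+\ip gv+\mu\norm v^2$ for all $v$. Minimizing over $v$ shows
that every such $g$ has $\norm g^2\le4\mu B\le4\eta$. So $\Phi$ is
$2\sqrt\eta$-Lipschitz. Hence so is $\Phi^\circ$, and
$\Phi\le\Phi^\circ\le\min\{\Phi+2\eta,0\}$.

The function $\Phi^\circ+\frac12\norm\cdot^2$ is a maximum of affine functions.
Since $\mu\le1/4$, the quadratic form
$\mu\norm z^2-\frac12\norm{x-z}^2-2\mu\norm x^2$ is nonpositive. Therefore
$\Phi(z)-\frac12\norm{x-z}^2-2\mu\norm x^2$ is jointly concave, and maximizing
over $z$ shows that $\Phi^\circ-2\mu\norm\cdot^2$ is concave. A function that is
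both semiconvex and semiconcave is $C^{1,1}$, with the corresponding Hessian
bounds \cite{LL86}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Run the algorithm against the replies \eqref{eq:reply}. Write $S=S_n$, so that
$\widehat x\in S$. From now on, $\lambda$ ranges over the sequences of length
$n$. Define
\[
F^0=\sum_\lambda\theta_\lambda\Phi_\lambda^\circ .
\]
By Lemmas~\ref{lem:valid} and~\ref{lem:smooth}, $F^0$ matches all replies within
$3\eta$. We obtain $F^1$ by changing $F^0$ only on
\[
X=\{x:\ \norm{P_S(x-\widehat x)}\le2w_*,\ \norm{x-\widehat x}\le R/2\}.
\]

\emph{Step 1: the output is near the tips of the cones.}
Call $\lambda$ \emph{near} if, in every round $t$, either $\lambda_t=0$ or
$\norm{P_{W_t}(\widehat x-x_{\lambda_t})}\le\tau$. In one round, the other
labels have total weight at most $nd\cdot d^{-6}$ at $\widehat x$, while label
$0$ has weight $d^{-3}$. Hence
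\[
\sum_{\lambda\text{ near}}\theta_\lambda(\widehat x)\ge1-n^2/d^2\ge0.99.
\]

Fix a near $\lambda$, and let $t$ be the last round in which its label is
active. Put $Z=Z_{t,\lambda_t}$, $Y=Z^\perp$, and
$\lambda'=(\lambda_1,\dots,\lambda_{t-1})$. If no label is active, take $t=0$
and $Z=\{0\}$, and read $\Phi_{\lambda'}$ as the zero function. By
Lemma~\ref{lem:room}, $\dim Y\ge d/2$.

For $t'>t$ the label is inactive, so $\norm{P_{W_{t'}}\widehat x}\le2\tau$. Thus
$\dist(\widehat x,S_t)\le2\sqrt n\,\tau$, and every $x\in X$ satisfies
\begin{equation}\label{eq:tip}
\dist(P_Sx,S_t)\le3\sqrt n\,\tau=\rho/4,\qquad
\dist(x,S)\le R/2,\qquad \dist(x,S_t)\le R.
\end{equation}
By Lemma~\ref{lem:pieces}(i),
\begin{equation}\label{eq:local}
\Phi_\lambda(x)=\Phi_{\lambda'}(P_Zx)-\omega(\norm{P_Yx})\qquad\text{for }x\in X.
\end{equation}

The points $y_i=P_Yx_i$ with $x_i\in X$ satisfy \eqref{eq:light}. Indeed, let
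$e\in Y$ be a unit vector with $\ip e{y_i}=\ip e{x_i}\ge\rho/2$. As
$e\perp S_t$, \eqref{eq:tip} gives $\ip{P_{S^\perp}e}{x_i}\ge\rho/4\ge\tau/2$.
If this held for $\eta d$ indices, the unit vector along $P_{S^\perp}e$ would be
heavy for $S$ at time $n$, contrary to the construction of $S$.

\emph{Step 2: one hidden gradient for many cones.}
Draw a single $u\sim N(0,I_d/d)$. Call a near $\lambda$ \emph{good} if three
conditions hold: the conclusion of Lemma~\ref{lem:cone} holds for $P_Yu$ and the
points just described, $\norm{P_Yu}^2\ge1/4$, and $\norm u\le2$. Since $d$ is
large and $\dim Y\ge d/2$, each near $\lambda$ is good with probability at least
$0.9$. By averaging, we can fix $u$ so that
\begin{equation}\label{eq:mass}
\sum_{\lambda\text{ good}}\theta_\lambda(\widehat x)\ge1/2.
\end{equation}

For good $\lambda$, take the function $h$ from Lemma~\ref{lem:cone} and put
\[
\Phi^*_\lambda(x)=\Phi^\circ_{\lambda'}(P_Zx)+h(P_Yx).
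\]
Then $|\Phi^*_\lambda|\le6B$ and
$-11I\preceq\nabla^2\Phi_\lambda^*\preceq H_\lambda$, where
$0\preceq H_\lambda\preceq CI$ and $\tr H_\lambda\le CE$. By \eqref{eq:local}
and Lemmas~\ref{lem:cone} and~\ref{lem:smooth}, at every $x_i\in X$,
\begin{equation}\label{eq:diff}
|\Phi^*_\lambda-\Phi^\circ_\lambda|\le25\eta,\qquad
\norm{\nabla(\Phi^*_\lambda-\Phi^\circ_\lambda)+P_Yu}\le11\sqrt\eta .
\end{equation}
The cutoff
$\chi(x)=\kappa(\norm{P_S(x-\widehat x)}/w_*)\,\kappa(4\norm{x-\widehat x}/R)$
is supported in $X$ and equals $1$ near $\widehat x$. Define
\[
F^1=F^0+\chi\sum_{\lambda\text{ good}}\theta_\lambda\,(\Phi^*_\lambda-\Phi^\circ_\lambda).
\]
By \eqref{eq:diff}, $F^1$ matches all replies within $28\eta$. This proves (a).

\emph{Step 3: one dominating matrix.}
We have $\theta_\lambda=e^{\ell_\lambda}/\sum_{\bar\lambda}e^{\ell_{\bar\lambda}}$,
where $\ell_\lambda$ is the sum of the logarithms of the unnormalized weights.
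Fix a vector $v$, write $\partial$ for the derivative along $v$, and put
$a=\norm{P_Sv}/w_*$. The spaces $W_t$ are mutually orthogonal, so
$|\partial\ell_\lambda|\le\sum_t\norm{P_{W_t}v}/w\le a$ and
$|\partial^2\ell_\lambda|\le a^2$. Differentiating the quotient gives
\begin{equation}\label{eq:theta}
|\partial\theta_\lambda|\le2a\,\theta_\lambda,\qquad
|\partial^2\theta_\lambda|\le7a^2\theta_\lambda,\qquad
\theta_\lambda(x)\le e^4\theta_\lambda(\widehat x)\quad\text{for }x\in X.
\end{equation}
The last bound follows by integrating the first.

Both $F^0$ and $F^1$ are sums of terms $\vartheta\varphi$. Here $\varphi$ is
$\Phi_\lambda^\circ$ or $\Phi_\lambda^*$, each occurring at most once, and
$\vartheta$ is $\theta_\lambda$, $(1-\chi)\theta_\lambda$, or
$\chi\theta_\lambda$. The weights sum to one, so $|F^i|\le6B$. With
$\bar a^2=a^2+\norm v^2/R^2$, each weight satisfies
\[
0\le\vartheta\le\theta_\lambda,\qquad|\partial\vartheta|\le C\bar a\,\theta_\lambda,
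\qquad|\partial^2\vartheta|\le C\bar a^2\theta_\lambda.
\]
Let $H_\varphi$ be the upper matrix of $\varphi$, that is, $4\mu I$ or
$H_\lambda$. The oscillation of $\varphi$ is at most $12B$, so minimizing its
quadratic upper bound along $v$ gives
$(\partial\varphi)^2\le24B\,v^\top H_\varphi v$. By the product rule and Young's
inequality, almost everywhere,
\begin{equation}\label{eq:prod}
|\partial^2(\vartheta\varphi)-\vartheta\,\partial^2\varphi|
\le\theta_\lambda\bigl(v^\top H_\varphi v+CB\bar a^2\bigr).
\end{equation}
The terms containing $\Phi_\lambda^*$ vanish outside $X$. On $X$, we bound their
weights by the last inequality of \eqref{eq:theta}. Summing all terms gives
\[
\nabla^2F^i\preceq H:=8\mu I+2e^4\sum_{\lambda\text{ good}}
\theta_\lambda(\widehat x)H_\lambda+CB\Bigl(\frac{P_S}{w_*^2}+\frac I{R^2}\Bigr).
\]
This matrix does not depend on $x$. By Lemma~\ref{lem:heavy} and $B/R^2\le\mu$,
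its norm is at most $C$ and its trace is at most $CE$. Summing \eqref{eq:prod}
with $\nabla^2\varphi\succeq-11I$ also gives $\nabla^2F^i\succeq-CI$. This proves
(b).

\emph{Step 4: the gradients at the output.}
The point $\widehat x=x_{nm}$ lies in $X$, so \eqref{eq:diff} holds there. Also
$\norm{\nabla\theta_\lambda}\le2\theta_\lambda/w_*\le2\theta_\lambda$. Writing
$Y_\lambda$ for the space $Y$ of the sequence $\lambda$, we get
\[
\Bigl\lVert\nabla(F^1-F^0)(\widehat x)+\sum_{\lambda\text{ good}}
\theta_\lambda(\widehat x)P_{Y_\lambda}u\Bigr\rVert\le11\sqrt\eta+50\eta .
\]
By \eqref{eq:mass}, the sum has inner product at least $1/8$ with $u$. Since
$\norm u\le2$, its norm is at least $1/16$. For $\eta_0=10^{-6}$, the right side
is below $1/16-1/20$, which proves (c).
\end{proof}

\end{document}
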